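# A SHORT PROOF OF ASYMPTOTIC ANYTIME VALIDITY FOR FRÉCHET VARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fréchet variance can be monitored sequentially by refitting the Fréchet mean or by following it with Riemannian stochastic gradient descent. A recent paper proves that both procedures give asymptotic confidence sequences. We give a short proof of its offline and online theorems at full strength. The offline result reduces to one quadratic inequality, and the online result to one exponential moment bound. The only probabilistic limit theorems used are the scalar strong law and the scalar law of the iterated logarithm. No tracking rate, martingale convergence theorem, maximal inequality or Gaussian coupling is needed. The argument also improves the online remainder from $o(n^{-1/2})$ to the sharp order $\log n/n$, with an explicit finite-sample bound.

## 1 INTRODUCTION

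For data in a metric space, the smallest attainable mean squared distance to a point plays the role of the variance (Fréchet, 1948). Its empirical version obeys a central limit theorem (Dubey & Müller, 2019), which supports inference at a sample size chosen in advance. Inference under continuous monitoring calls instead for confidence sequences, either exact (Howard et al., 2021) or asymptotic (Waudby-Smith et al., 2024).

Anonymous (2027), called the source paper below, constructs two asymptotic confidence sequences for Fréchet variance. Its offline proof establishes three uniform laws, proves consistency of the empirical mean and inverts the estimating equation. Its online proof obtains an almost-sure tracking rate from the Robbins–Siegmund theorem, splits the excess loss into a bias and a martingale, and applies Freedman's inequality on dyadic blocks. A strong Gaussian approximation then supplies the reference intervals. We know of no other proof of these theorems.

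Standard tools can shorten the online argument. One can prove an $O(1/n)$ mean squared error by induction (Nemirovski et al., 2009), make the same split, and finish with martingale convergence and Kronecker's lemma. Our proof removes the rate, the split and the convergence theorem. Logarithmic regret bounds (Hazan et al., 2007; Wang et al., 2023) do not give the result directly: they are one-sided and require every loss to be strongly convex, whereas here only the expected loss is.

The simplification has three parts. First, subtracting a multiple of the telescoping sum from regret analysis gives the online excess loss a negative drift, whichever sign that loss carries. One application of $e^w\le1+w+w^2$ then controls both tails and the standard error together. Second, a quadratic lower bound on the whole chart gives the offline localization, rate and remainder in one line. Third, the reference intervals can be read off from the law of the iterated logarithm (LIL), with deterministic radii.

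The individual devices have precedents. The telescoping sum is that of Hazan et al. (2007); see Zhang & Sra (2016) for manifolds. Absorbing conditional variance into drift is familiar from Kakade & Tewari (2008). We use its exponential form, which is the passage from a Bernstein condition to a central condition (van Erven et al., 2015). The closest argument to ours is that of Koolen et al. (2016), who combine this passage with pathwise regret bounds. Chen et al. (2025) and, on manifolds, Chang et al. (2026) use related exponential cancellations for the last iterate. The offline step is the quadratic-growth perturbation argument of Bonnans & Shapiro (2000); Banholzer et al. (2022) obtain almost-sure rates for sample average approximation from a Banach-space LIL. Our contribution is to arrange these devices into a direct proof, and none of these works' results is assumed.

Section 2 recalls the procedures, Section 3 states the guarantees and Section 4 concludes. Appendix A contains the complete proofs.

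## 2 METHODOLOGY

The setting and both procedures are those of the source paper. The observations $X,X_1,X_2,\ldots$ are independent and identically distributed in a separable metric space $(\mathcal M,d)$, and $\mu$ is the unique minimizer of $F(m)=\mathbb E\,d(X,m)^2$. Put
$$Z_i=d(X_i,\mu)^2,\qquad V=\mathbb EZ_1,\qquad \sigma^2=\operatorname{Var}Z_1,\qquad \tau=\sigma/V.$$
Throughout, $V>0$, $0<\sigma^2<\infty$ and $r_n=\{\log\log(e^en)/n\}^{1/2}$.

### 2.1 Boundary and coverage target

For $\alpha\in(0,1)$ and $\rho>0$, the two boundaries of interest are
$$\begin{aligned}b^{\rm GM}_\alpha(n)&=\big((n+\rho)\,[2\log(1/\alpha)+\log\{(n+\rho)/\rho\}]\big)^{1/2},\\ b^{\rm LIL}_\alpha(n)&=1.7\,\big(n\,[\log\log(2n)+0.72\log(10.4/\alpha)]\big)^{1/2}.\end{aligned}\tag{1}$$
They are asymptotic to $(n\log n)^{1/2}$ and $1.7(n\log\log n)^{1/2}$, respectively. Each is therefore $o(n)$ and satisfies
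$$\liminf_{n\to\infty}\frac{b_\alpha(n)}{(n\log\log n)^{1/2}}>\sqrt2.\tag{2}$$

**Definition 1** (Waudby-Smith et al., 2024, in the form used by the source paper)**.** Fix a burn-in $n_0$. The intervals $[T_n\pm h_n]$ are a $(1-\alpha)$ *asymptotic confidence sequence* for $\vartheta$ if there are positive radii $h_n^*$, possibly on an extended probability space, with
$$\mathbb P(|T_n-\vartheta|\le h_n^*\text{ for all }n\ge n_0)\ge1-\alpha,\qquad h_n/h_n^*\to1\quad\text{a.s.}$$
When the intervals are asymmetric, the ratio condition is imposed on the left and right radii separately.

### 2.2 Offline estimation

At time $n$, each procedure has losses $Y_{n,1},\ldots,Y_{n,n}$. It computes
$$\widehat V_n=\frac1n\sum_{i=1}^nY_{n,i},\qquad \widehat\sigma_n^2=\frac1n\sum_{i=1}^n(Y_{n,i}-\widehat V_n)^2,\qquad \check V_n=\max(\widehat V_n,n^{-2}).$$
With $T_n=\log\check V_n$, $\widehat\tau_n=\widehat\sigma_n/\check V_n$ and $h_n=\widehat\tau_nb_\alpha(n)/n$, it reports
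$$\mathcal C_n^{\log}=[T_n\pm h_n],\qquad \mathcal C_n^+=\exp(\mathcal C_n^{\log})\subset(0,\infty).$$
The offline losses are $Y_{n,i}=d(X_i,\widehat\mu_n)^2$, where $\widehat\mu_n$ is a measurable empirical Fréchet mean.

### 2.3 Predictable online estimation

The online losses are $Y_{n,i}=Y_i=d(X_i,c_{i-1})^2$. The centres start from a fixed point $c_0$ of a convex set $K$ and follow projected Riemannian stochastic gradient descent (Bonnabel, 2013):
$$c_i=\Pi_K(\widetilde c_i),\qquad \widetilde c_i=\operatorname{Exp}_{c_{i-1}}(\gamma_i\operatorname{Log}_{c_{i-1}}X_i),\qquad \gamma_i=\frac{\gamma}{i+n_*},\quad n_*\ge0.$$

For either procedure, write the excess losses and their sum as
$$\Delta_{n,i}=Y_{n,i}-Z_i,\qquad S_n=\sum_{i=1}^n\Delta_{n,i}.$$

## 3 THEORETICAL GUARANTEES

Let $\theta\mapsto m_\theta$ be local coordinates with $m_0=\mu$, defined on a compact convex set $\Theta\subset\mathbb R^p$ with $0$ in its interior. Put $\ell_\theta(x)=d(x,m_\theta)^2$, $Q(\theta)=\mathbb E\ell_\theta(X)$ and $Q_n(\theta)=n^{-1}\sum_{i\le n}\ell_\theta(X_i)$.

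**Assumption 1** (Local smooth model and chart selection)**.**

- (F1) For each $\varepsilon>0$, $\inf\{Q(\theta):\theta\in\Theta,\ \|\theta\|\ge\varepsilon\}>Q(0)$.
- (F2) Almost surely, $\theta\mapsto\ell_\theta(X)$ is $C^3$ and $\sup_\Theta\|\nabla^j\ell_\theta(X)\|\le M_j(X)$ for $j=1,2,3$, where $\mathbb E(M_1^2+M_2+M_3)<\infty$.
- (F3) $\nabla Q(0)=0$ and $\nabla^2Q(0)$ is positive definite.
- (S) Almost surely, for all large $n$, $\widehat\mu_n=m_{\widehat\theta_n}$ for a minimizer $\widehat\theta_n$ of $Q_n$ over $\Theta$.

These conditions follow from Assumption C.1 and the chart selection of the source paper. Condition (S) includes a global empirical mean that eventually lies in the chart domain.

**Theorem 1** (Offline procedure; Theorem 1 of the source paper)**.** *Under Assumption 1,*
$$T_n-\log V=\frac1{nV}\sum_{i=1}^n(Z_i-V)+O_{\rm a.s.}\{\log\log(e^en)/n\},\tag{3}$$
*and the following statements hold.*

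- *(a) Almost surely, $\check V_n=\widehat V_n$ for all large $n$, and $\widehat\tau_n^2\to\tau^2$.*
- *(b) For any boundary satisfying (2), almost surely $\log V\in\mathcal C_n^{\log}$ and $V\in\mathcal C_n^+$ for all large $n$.*
- *(c) For either boundary in (1), $\mathcal C_n^{\log}$ and $\mathcal C_n^+$ are $(1-\alpha)$ asymptotic confidence sequences for $\log V$ and $V$.*

The mechanism is a comparison of two terms. Moving the centre by $\theta$ costs a multiple of $\|\theta\|^2$ and gains at most $O_{\rm a.s.}(r_n)\|\theta\|$ from sampling noise. The net gain is thus $O_{\rm a.s.}(r_n^2)$, wherever in the chart the minimizer lies.

**Assumption 2** (Online geometric regime)**.**

- (R1) $K$ is a compact, strongly geodesically convex subset of a complete Riemannian manifold, and contains $\mu$ and the support of $X$. For $x\in K$, the map $m\mapsto d(x,m)^2/2$ is $C^1$ on $K$ with gradient $-\operatorname{Log}_mx$, whose norm $d(x,m)$ is at most $G$.
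- (R2) The function $q=F/2$ is $\lambda$-strongly convex on $K$, with $\lambda>0$. That is, $s\mapsto q(\omega(s))-\lambda\delta^2s^2/2$ is convex for every minimizing geodesic $\omega:[0,1]\to K$ of length $\delta$.
- (R3) We have $2\lambda\gamma>1$, and $\Pi_K$ does not increase distance to $\mu$. For a constant $A\ge0$, every step satisfies
$$d(\widetilde c_i,\mu)^2\le d(c_{i-1},\mu)^2-2\gamma_i\langle\operatorname{Log}_{c_{i-1}}X_i,\operatorname{Log}_{c_{i-1}}\mu\rangle+A\gamma_i^2\|\operatorname{Log}_{c_{i-1}}X_i\|^2.$$

All three conditions are part of Assumption C.2 of the source paper. Its online theorem also assumes a chart containing $K$ and three derivatives of the loss, which we do not need.

**Theorem 2** (Online procedure; Theorem 2 of the source paper, sharpened)**.** *Under Assumption 2, statements (a)–(c) hold for the online procedure, and*
$$T_n-\log V=\frac1{nV}\sum_{i=1}^n(Z_i-V)+O_{\rm a.s.}(\log n/n).\tag{4}$$
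*In particular, the remainder is $o_{\rm a.s.}(n^{-1/2})$.*

Here the comparison takes place in the exponent. If the current centre is at distance $\delta$ from $\mu$, the corrected excess loss has size $O(\delta)$ and conditional mean at most $-\delta^2$. The drift therefore pays for the variance at every step, whether or not the centre is near $\mu$. This is why no tracking rate is required.

**Comparison with the Euclidean case.** The order in (4) cannot be improved. Let $K$ be a closed Euclidean ball containing the support in its interior, and take $\gamma=1$ and $n_*=0$. Then $\lambda=A=1$ and $c_n=\bar X_n$. The updating formula of Welford (1962) reads
$$\sum_{i=1}^n\|X_i-\bar X_n\|^2=\sum_{i=1}^n(1-1/i)Y_i.$$
Its left side equals $\sum_{i\le n}Z_i-n\|\bar X_n-\mu\|^2$, so
$$S_n=\sum_{i=1}^nY_i/i-n\|\bar X_n-\mu\|^2.$$
Since $n^{-1}\sum_{i\le n}Y_i\to V$, summation by parts shows that the first term is asymptotic to $V\log n$. The second is $O_{\rm a.s.}(\log\log n)$. By (A.2) below, the remainder in (4) is almost surely asymptotic to $\log n/n$.

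## 4 CONCLUDING REMARKS

The proof of (c) shows that Definition 1 is met at every level at once by any boundary that is $o(n)$ and satisfies (2). Waudby-Smith et al. (2024) point out a similar insensitivity to $\alpha$ for eventual coverage. As the source paper also notes, (c) does not calibrate the reported intervals at a fixed burn-in.

The online bound does give a conservative exact statement. Partial sums of independent, centred, 1-sub-Gaussian variables stay within $\pm b^{\rm GM}_\alpha(n)$ for all $n$ with probability at least $1-\alpha$ (Howard et al., 2021, Eq. (14)). Since $0\le Z_i\le G^2$, Hoeffding's lemma makes this applicable to $2(Z_i-V)/G^2$. With $R_n(\eta)$ from Proposition A.2,
$$\mathbb P\Big\{n|\widehat V_n-V|\le\tfrac12G^2b^{\rm GM}_\alpha(n)+R_n(\eta)\text{ for all }n\ge1\Big\}\ge1-\alpha-\eta.$$
This interval requires known $G$, $A$ and $\lambda$, and does not adapt to $\sigma$.

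## REFERENCES

Anonymous. Asymptotically anytime-valid inference for Fréchet variance. Submission to ICLR, 2027.

D. Banholzer, J. Fliege, and R. Werner. On rates of convergence for sample average approximations in the almost sure sense and in mean. *Mathematical Programming*, 191:307–345, 2022.

S. Bonnabel. Stochastic gradient descent on Riemannian manifolds. *IEEE Transactions on Automatic Control*, 58:2217–2229, 2013.

J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

X. Chang, Q. Hu, and C. Mostajeran. Sequential inference for Riemannian optimization via stochastic gradient descent. arXiv:2612.32956, 2026.

K. Chen, Y. Feng, and T. Wang. Revisiting stochastic gradient descent for strongly convex objectives: tight uniform-in-time bounds. arXiv:2508.20823, 2025.

P. Dubey and H.-G. Müller. Fréchet analysis of variance for random objects. *Biometrika*, 106:803–821, 2019.

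M. Fréchet. Les éléments aléatoires de nature quelconque dans un espace distancié. *Annales de l'Institut Henri Poincaré*, 10:215–310, 1948.

P. Hartman and A. Wintner. On the law of the iterated logarithm. *American Journal of Mathematics*, 63:169–176, 1941.

E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.

S. R. Howard, A. Ramdas, J. D. McAuliffe, and J. S. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *The Annals of Statistics*, 49:1055–1080, 2021.

S. M. Kakade and A. Tewari. On the generalization ability of online strongly convex programming algorithms. In *Advances in Neural Information Processing Systems*, 2008.

W. M. Koolen, P. Grünwald, and T. van Erven. Combining adversarial guarantees and stochastic fast rates in online learning. In *Advances in Neural Information Processing Systems*, 2016.

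A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19:1574–1609, 2009.

T. van Erven, P. Grünwald, N. A. Mehta, M. D. Reid, and R. C. Williamson. Fast rates in statistical and online learning. *Journal of Machine Learning Research*, 16:1793–1861, 2015.

X. Wang, Z. Tu, Y. Hong, Y. Wu, and G. Shi. Online optimization over Riemannian manifolds. *Journal of Machine Learning Research*, 24, 2023.

I. Waudby-Smith, D. Arbour, R. Sinha, E. H. Kennedy, and A. Ramdas. Time-uniform central limit theory and asymptotic confidence sequences. *The Annals of Statistics*, 52:2613–2640, 2024. arXiv:2103.06476.

B. P. Welford. Note on a method for calculating corrected sums of squares and products. *Technometrics*, 4:419–420, 1962.

H. Zhang and S. Sra. First-order methods for geodesically convex optimization. In *Conference on Learning Theory*, 2016.

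## A THEORETICAL SUPPLEMENT

Besides the strong law, we use the LIL of Hartman & Wintner (1941): for independent, identically distributed real variables $\psi_i$ with mean zero and finite variance $v$,
$$\limsup_{n\to\infty}\frac{1}{nr_n}\Big|\sum_{i=1}^n\psi_i\Big|=\sqrt{2v}\quad\text{a.s.}$$

### A.1 Supporting results

**Lemma A.1** (From excess losses to coverage)**.** *Suppose that, almost surely,*
$$S_n=o(\sqrt n),\qquad \sum_{i=1}^n\Delta_{n,i}^2=o(n).\tag{A.1}$$
*Then (a)–(c) hold, with deterministic reference radii $h_n^*$, and*
$$T_n-\log V=\frac1{nV}\sum_{i=1}^n(Z_i-V)+\frac{S_n}{nV}+O_{\rm a.s.}(r_n^2).\tag{A.2}$$

**Proposition A.1** (Offline excess losses)**.** *Under Assumption 1, both $S_n$ and $\sum_{i\le n}\Delta_{n,i}^2$ are $O_{\rm a.s.}(nr_n^2)$.*

**Proposition A.2** (Online excess losses)**.** *Under Assumption 2, put*
$$\delta_i=d(c_{i-1},\mu),\qquad \kappa=\frac{2(\lambda+1)}{2\lambda\gamma-1},\qquad B=G(3+\kappa+2\kappa\gamma).$$
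*For each $\eta\in(0,1)$, with probability at least $1-\eta$, every $n\ge1$ satisfies*
$$|S_n|+\sum_{i=1}^n\delta_i^2\le R_n(\eta):=\kappa G^2\{n_*+A\gamma^2\log(en)\}+B^2\log\frac{2n(n+1)}{\eta}.\tag{A.3}$$
*Both $S_n$ and $\sum_{i\le n}\Delta_{n,i}^2$ are $O_{\rm a.s.}(\log n)$.*

### A.2 Proofs

#### A.2.1 Proof of Lemma A.1

*Step 1. Expansion.* We have $\widehat V_n-V=n^{-1}\sum_{i\le n}(Z_i-V)+S_n/n$, which is $O_{\rm a.s.}(r_n)$ by the LIL. As $V>0$, eventually $\check V_n=\widehat V_n$. Now $\log(1+x)=x+O(x^2)$ gives (A.2).

*Step 2. Scale.* The sample standard deviation is a seminorm on $\mathbb R^n$, bounded by the root mean square. Hence $\widehat\sigma_n$ differs from the sample standard deviation of $Z_1,\ldots,Z_n$ by at most $(n^{-1}\sum_i\Delta_{n,i}^2)^{1/2}\to0$. The strong law gives $\widehat\sigma_n\to\sigma$, and (a) follows.

*Step 3. Coverage.* By (A.2), the LIL and (2),
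$$\limsup_{n\to\infty}\frac{|T_n-\log V|}{\tau b_\alpha(n)/n}<1\quad\text{a.s.}\tag{A.4}$$
Since $\widehat\tau_n\to\tau>0$, this proves (b).

For (c), consider the deterministic radii
$$h_n^{(k)}=\begin{cases}k,&n<k,\\ \tau b_\alpha(n)/n,&n\ge k.\end{cases}$$
The sequence $T_n$ converges, so it is bounded. Together with (A.4), this shows that almost every sample path belongs to the event $\{|T_n-\log V|\le h_n^{(k)}\text{ for all }n\}$ for all large $k$. The probability of this event therefore tends to one. Fix $k$ for which it is at least $1-\alpha$, and take $h_n^*=h_n^{(k)}$. For $n\ge k$ we have $h_n/h_n^*=\widehat\tau_n/\tau\to1$.

Exponentiation leaves the coverage event unchanged. Since $h_n^*\to0$, the ratios $(e^{\pm h_n}-1)/(e^{\pm h_n^*}-1)$ of the right and left radii also tend to one. ∎

#### A.2.2 Proof of Proposition A.1

*Step 1. Curvature and noise.* There is $a>0$ such that
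$$Q(\theta)-Q(0)\ge2a\|\theta\|^2\qquad(\theta\in\Theta).$$
Indeed, (F3) gives such a bound near $0$, and (F1) gives one on the rest of the bounded set $\Theta$.

Let $D_n=Q_n-Q$. By (F2), we may differentiate twice under the expectation. Thus $g_n=\nabla D_n(0)$ is a centred average with finite variance, and $\|g_n\|=O_{\rm a.s.}(r_n)$ by the LIL in each coordinate.

By the strong law, almost surely $\nabla^2D_n\to0$ on a countable dense subset of $\Theta$. The Lipschitz constant of $\nabla^2D_n$ is at most a fixed multiple of $n^{-1}\sum_iM_3(X_i)+\mathbb EM_3$, which is almost surely bounded in $n$. Since $\Theta$ is compact, the convergence is uniform. So eventually $\sup_\Theta\|\nabla^2D_n\|\le2a$, and Taylor's theorem gives
$$D_n(\theta)-D_n(0)\ge-\|g_n\|\|\theta\|-a\|\theta\|^2\qquad(\theta\in\Theta).$$

*Step 2. One quadratic inequality.* Add the two displays at $\theta=\widehat\theta_n$. For all large $n$,
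$$0\ \ge\ \frac{S_n}{n}=Q_n(\widehat\theta_n)-Q_n(0)\ \ge\ a\|\widehat\theta_n\|^2-\|g_n\|\|\widehat\theta_n\|\ \ge\ -\frac{\|g_n\|^2}{4a}.$$
This gives both $S_n=O_{\rm a.s.}(nr_n^2)$ and $\|\widehat\theta_n\|\le\|g_n\|/a$. Finally, $\sum_i\Delta_{n,i}^2\le\|\widehat\theta_n\|^2\sum_iM_1(X_i)^2=O_{\rm a.s.}(nr_n^2)$. ∎

#### A.2.3 Proof of Proposition A.2

Write $\mathbb E_{i-1}$ for expectation given $X_1,\ldots,X_{i-1}$, and set
$$\Delta_i=Y_i-Z_i,\qquad U_i=\langle\operatorname{Log}_{c_{i-1}}X_i,\operatorname{Log}_{c_{i-1}}\mu\rangle,\qquad u_i=\mathbb E_{i-1}U_i.$$

*Step 1. Geometric bounds.* The diameter of $K$ is at most $G$. The Cauchy–Schwarz and triangle inequalities therefore give
$$\delta_i\le G,\qquad |U_i|\le G\delta_i,\qquad |\Delta_i|\le2G\delta_i.\tag{A.5}$$
Let $\varphi(s)$, $0\le s\le1$, be the value of $q$ along the minimizing geodesic from $c_{i-1}$ to $\mu$. The gradients are bounded, so differentiation under the expectation gives $\varphi'(0)=-u_i$. Also $\varphi'(1)\le0$, because $\mu$ minimizes $q$. By (R2), $\varphi'(1)-\varphi'(0)\ge\lambda\delta_i^2$ and $\varphi(0)-\varphi(1)\le-\varphi'(0)$. Since $\mathbb E_{i-1}\Delta_i=2\{\varphi(0)-\varphi(1)\}$, we obtain
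$$\lambda\delta_i^2\le u_i,\qquad 0\le\mathbb E_{i-1}\Delta_i\le2u_i.\tag{A.6}$$

*Step 2. A telescoping sum.* By (R3), $\delta_{i+1}^2\le\delta_i^2-2\gamma_iU_i+AG^2\gamma_i^2$. Multiply by $i+n_*$ and rearrange:
$$2\gamma U_i-\delta_i^2\le(i-1+n_*)\delta_i^2-(i+n_*)\delta_{i+1}^2+\frac{AG^2\gamma^2}{i+n_*}.$$
Summing gives the pathwise bound
$$\sum_{i=1}^n(2\gamma U_i-\delta_i^2)\le G^2\{n_*+A\gamma^2\log(en)\}.\tag{A.7}$$

*Step 3. One exponential moment.* Fix a sign and put
$$W_i=\pm\Delta_i+\delta_i^2-\kappa(2\gamma U_i-\delta_i^2).$$
By (A.5), $|W_i|\le B\delta_i\le B^2$. By (A.6) and the choice of $\kappa$,
$$\mathbb E_{i-1}W_i+\delta_i^2\le\Big(2+\frac{2+\kappa}{\lambda}-2\kappa\gamma\Big)u_i=0.$$
Since $e^w\le1+w+w^2$ for $|w|\le1$,
$$\mathbb E_{i-1}\exp(W_i/B^2)\le1-\delta_i^2/B^2+\delta_i^2/B^2=1.$$
Successive conditioning gives $\mathbb E\exp(B^{-2}\sum_{i\le n}W_i)\le1$. Markov's inequality then yields
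$$\mathbb P\Big\{\sum_{i=1}^nW_i>B^2\log\frac{2n(n+1)}{\eta}\Big\}\le\frac{\eta}{2n(n+1)}.$$
The right sides sum to $\eta$ over all $n$ and both signs. Outside the union of these events, adding $\kappa$ times (A.7) gives (A.3).

As $\eta$ is arbitrary, $|S_n|+\sum_{i\le n}\delta_i^2=O_{\rm a.s.}(\log n)$. The bound $\Delta_i^2\le4G^2\delta_i^2$ gives the remaining claim. ∎

#### A.2.4 Proof of Theorems 1 and 2

Propositions A.1 and A.2 verify (A.1) for the offline and online procedures, respectively. Lemma A.1 gives (a)–(c). Substituting the two bounds on $S_n$ into (A.2) gives (3) and (4). ∎
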